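# Differentially Private Social Visibility in OSNs: Approximating the Deletion-Robust Optimum for All Requesters at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—A requester in an online social network (OSN) buys $m$ new followers so that her content reaches many users before it goes out of date. We study how a trusted server can choose these followers with $(\varepsilon,\delta)$-differential privacy for the underlying links. Content travels several hops, so one link can change the objective by almost the number $U$ of users, and no private algorithm approximates the true optimum. We compare instead with the $s$-robust optimum, which credits each follower with the audience that survives $s$ adversarial deletions. For integer link distances and an audience radius $h$, we give an expected polynomial-time algorithm that attains a $1-1/e-\eta$ fraction of this optimum in expectation, with $s=O_\eta(h\log U\log(1/\delta)/\varepsilon)$ when $\delta\le 1/U$. This $s$ does not depend on $m$ or on any degree bound. For one requester, the guarantee applies to her visibility improvement. For total visibility, a single private output satisfies it for every requester. We also prove that $s=\Omega(\log U/\varepsilon)$ is necessary. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, algorithms that run in time polynomial in $U$ and $1/\varepsilon$ need $s=\Omega(h\log U/\varepsilon)$ for infinitely many $h$.**

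***Index Terms*—Approximation algorithms, differential privacy, network flow, social network, social visibility.**

## I. Introduction

Online social networks (OSNs) sell attention. A creator pays the platform, the platform finds users who agree to follow her, and her posts then travel through those users to their own audiences. Zheng, Xie and Lui [1] modeled this service as follows. A *requester* selects $m$ available users as new followers, so as to maximize the number of users who see her content within a deadline. They required that the selection keep other users' neighborhoods anonymous, and gave a greedy algorithm in which a trusted server handles only hashed sketches.

Their anonymity requirement restricts the queries that may be asked. It does not restrict what the recommendation itself reveals.

*Example 1:* Content travels two hops from a new follower, and $m=1$. There are two available users. User $x'$ reaches a thousand people. User $x$ reaches almost nobody, unless a celebrity with a million fans privately follows him. Any algorithm with ratio near $1-1/e$ prefers $x$ exactly when that link exists. The output discloses the link, although no membership query was asked.

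Differential privacy [2] rules out such disclosures. However, the known private algorithms for coverage [3]–[6] assume that one protected record changes the objective only slightly. This holds for one hop and fails for two.

*Example 2:* An available user has ten thousand followers, each with a hundred followers of their own. No single link matters here, so a private algorithm should be able to find this user. Yet noise calibrated to the worst case, as in Example 1, is comparable to the size of the network and hides him completely.

*Example 3:* A platform serves a million requesters. Every separately computed recommendation spends part of the privacy budget of the same links. Even a good private algorithm for one requester becomes useless when the budget is divided among all of them.

These examples raise three questions. *(1) How much multi-hop visibility can be obtained under a rigorous anonymity guarantee? (2) Can it be obtained in polynomial time? (3) Must the guarantee degrade with the quota, or with the number of requesters?* Our contributions are:

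- We define the *$s$-robust optimum*, in which an adversary deletes $s$ links separately for each new follower. For integer distances and audience radius $h$, we privately attain a $1-1/e-\eta$ fraction of it in expected polynomial time, with $s=O_\eta(h\log U\log(1/\delta)/\varepsilon)$. The algorithm can also protect the whole neighborhood of each user who is not available, if the adversary may delete such users too.
- We show that the algorithm need not know the requester. One private output gives every requester this ratio for her expected total visibility.
- We show that $s$ must be $\Omega(\log U/\varepsilon)$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the factor $h$ is also necessary for algorithms that are polynomial in $U$ and $1/\varepsilon$. Without a deadline, our algorithm does not pay this factor.

Section II formulates the problem. Section III presents the framework and the main theorem, and Section IV builds its query oracle. Section V gives lower bounds and Section VI gives applications. Sections VII and VIII discuss related work and conclude. Proofs are in the Appendix.

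## II. Model & Problem Formulation

### A. The Social Visibility Model

We use the model of [1]. An OSN is a directed graph $\mathcal G$ on a set $\mathcal U$ of $U\ge2$ users. A link $v\to u$ means that $v$ follows $u$, and it carries a positive *visibility distance*. The visible set $\mathcal V_{\mathcal G}(u,\tau)$ consists of the users with a path to $u$ of length at most $\tau$. We count $u$ itself.

A requester $r$ selects a set $\mathcal M$ of at most $m\le U$ users from a nonempty set $\mathcal U'$ of available users. Each of them follows her through a new link of default weight $\bar w$ and distance $D(\bar w)$. Put $\rho\triangleq\tau-D(\bar w)$. Her visible set becomes
$$\mathcal V_{\mathcal G}(r,\tau)\cup\bigcup_{x\in\mathcal M}\mathcal V_{\mathcal G}(x,\rho).$$
The size of this set is her *total visibility*, and its growth is her *visibility improvement*.

*Assumption 1:* Either all distances are positive integers and $h\triangleq\lfloor\rho\rfloor\ge1$, or there is no deadline ($\rho=\infty$) and $h\triangleq1$.

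Unweighted networks with $\rho\ge1$ satisfy Assumption 1. Section VI-C treats arbitrary distances.

Let $\mathcal T\subseteq\mathcal U$ be the *target set* of users who count. The *audience* of $x$ is $\mathcal A_{\mathcal G}(x)\triangleq\mathcal T\cap\mathcal V_{\mathcal G}(x,\rho)$. We write $\mathcal A(S)\triangleq\bigcup_{x\in S}\mathcal A_{\mathcal G}(x)$.

### B. The Anonymity Model

A trusted server holds $\mathcal G$. The sets $\mathcal U,\mathcal U',\mathcal T$ and the numerical parameters are public. So is a set $\mathcal Q\subseteq\mathcal U\setminus\mathcal U'$ of *protected users*, which may be empty.

An *item* is a link or a protected user. Deleting a user means deleting all links incident to her. We write $\mathcal G-F$ for the network after the items in $F$ are deleted. Two networks are *neighbors* if one is obtained from the other by deleting one item.

*Definition 1 (differential privacy [2]):* An algorithm is $(\varepsilon,\delta)$-private if, for all neighbors $\mathcal G,\mathcal G'$ and every set $E$ of outputs,
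$$\Pr\nolimits_{\mathcal G}[E]\le e^\varepsilon\Pr\nolimits_{\mathcal G'}[E]+\delta .$$

**Remark:** Taking $\mathcal Q=\emptyset$ protects each link. Taking $\mathcal Q=\mathcal U\setminus\mathcal U'$ also protects the entire neighborhood of each user who has not joined the service.

### C. The Visibility Maximization Problem

*Definition 2 ($s$-robust optimum):* Let $R\subseteq\mathcal T$ be a set of users who are already reached. Define
$$\mathrm{OPT}_s(R)\triangleq\max_{O\subseteq\mathcal U',\,|O|\le m}\ \ \min_{(F_x)_{x\in O}}\ \Big|R\cup\bigcup_{x\in O}\mathcal A_{\mathcal G-F_x}(x)\Big|,$$
where each $F_x$ ranges over sets of at most $s$ items.

**Remark:** $\mathrm{OPT}_0$ is the true optimum. To compare the two, take an optimal set $O$ and assign to each newly reached user one path of length at most $\rho$ to some $x\in O$. If no item lies on more than $\kappa_x$ of the paths assigned to $x$, then
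$$\mathrm{OPT}_s(R)\ge\mathrm{OPT}_0(R)-s\sum_{x\in O}\kappa_x .$$
So the loss is at most an $\eta$ fraction when no item carries more than an $\eta/s$ share of a follower's paths. For one-hop audiences the loss is at most $ms$.

*Problem 1:* Design an $(\varepsilon,\delta)$-private algorithm that outputs $\mathcal M\subseteq\mathcal U'$ with $|\mathcal M|\le m$ and satisfies $\mathbb E|R\cup\mathcal A(\mathcal M)|\ge\alpha\,\mathrm{OPT}_s(R)$ for every $\mathcal G$ and $R$, with $\alpha$ large and $s$ small. The algorithm is not given $R$.

**Idea of our approach.** We count an audience by a flow in which each item has bounded capacity, which limits the influence of any item. Three difficulties remain.

1. Composing $m$ private greedy steps would make $s$ grow with $m$. We avoid this through a monotonicity property of minimum cuts.
2. Capacities undercount the audiences of very popular users. We spend an $\eta$ fraction of the quota on a set of *hubs*, and show that the remaining robust optimum can then be routed.
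3. The true audience of the hubs is too sensitive to use. We choose the other followers by a lottery that works well together with *every* fixed set of reached users.

The third step is also what lets one output serve all requesters.

## III. Algorithmic Framework

### A. Design of the Algorithmic Framework

**The flow network.** Given $\lambda>0$, build a time-expanded network as follows. A *wide* arc has capacity $U+1$.

- Each user $v$ has exit vertices $v_0^+,\dots,v_h^+$, entry vertices $v_1^-,\dots,v_h^-$, and arcs $v_i^-\to v_i^+$. If $v\in\mathcal Q$, these arcs have capacity $\lambda$ and are *owned* by $v$. Otherwise they are wide.
- A link $v\to u$ of distance $d$ owns the arcs $u_i^+\to v_{i+d}^-$ for $0\le i\le h-d$, each of capacity $\lambda$.
- Each $v\in\mathcal T$ has a collector $\bar v$, with wide arcs $v_i^+\to\bar v$ and a *sink arc* of capacity $1$ from $\bar v$ to the sink.

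The source of an available user $x$ is $x_0^+$. When $\rho=\infty$, we drop the time indices and use one copy of each vertex and arc. In both cases an item owns at most $h$ arcs, and $\bar v$ is reachable from the source of $x$ exactly when $v\in\mathcal A_{\mathcal G}(x)$.

*Definition 3 (routed visibility):* Let $\mathcal Z(S)\subseteq[0,1]^{\mathcal T}$ be the set of vectors of sink-arc values of feasible flows from the sources of $S$. The routed visibility is $g_\lambda(S)\triangleq\max_{z\in\mathcal Z(S)}\|z\|_1$.

**Parameters.** Given $0<\eta\le1/10$, set
$$b=\lceil\eta m\rceil,\quad K=\Big\lfloor\frac{m-b+1}{b}\Big\rfloor,\quad\gamma=\frac{\eta^3}{200},\quad J=\Big\lceil\frac{200}{\eta^2\gamma}\Big\rceil,\quad I=\lceil\log_2U\rceil+3,$$
$$\varepsilon_1=\frac{\varepsilon}{J+4},\quad\delta_1=\frac{\delta}{2I(J+4)},\quad\varepsilon_0=\frac{\varepsilon_1}{4\ln(e/\delta_1)},\quad s=\Big\lceil\frac{100\,h\ln U}{\eta^2\gamma\,\varepsilon_0}\Big\rceil.\tag{1}$$

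The lottery will combine $K$ *blocks* of at most $b$ users each. We score a list of blocks by
$$\Phi(B_1,\dots,B_j)\triangleq\max\Big\{\sum_{v\in\mathcal T}(1-e^{-y_v})\ :\ y=K\sum_{i=1}^j\gamma(1-\gamma)^{j-i}z_i,\ \ z_i\in\mathcal Z(B_i)\Big\}.\tag{2}$$

*Definition 4 (query oracle):* Let $\phi$ be a monotone submodular function on subsets of $\mathcal U'$, and let $\sigma>0$. $\texttt{QueryOracle}(\phi,\sigma)$ picks $b$ users one at a time, with repetition allowed. In each step, let $\xi$ be the largest marginal gain minus the marginal gain of the picked user. Conditionally on the earlier steps, we require
$$\mathbb E[\xi]\le\frac{\sigma\ln U}{\varepsilon_0},\qquad\Pr[\xi>t]\le Ue^{-\varepsilon_0t/\sigma}\quad\text{for all }t\ge0 .$$

Section IV implements this oracle privately, and shows that $g_\lambda$ and $\Phi(B_1,\dots,B_{j-1},\cdot)$ are valid inputs.

**Algorithm 1: Flow-Based Expansion (FlowExp).**

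1. *Calibration.* Repeat the following trial until it is accepted.
   - Draw $W$ uniformly from $\{1,2,4,\dots,2^{I-1}\}$ and set $\lambda=W/(bs)$.
   - Let $(x_1,\dots,x_b)\leftarrow\texttt{QueryOracle}(g_\lambda,h\lambda)$.
   - Let $\hat a=g_\lambda(\{x_1,\dots,x_b\})/W+\mathrm{Lap}\big(h/(\varepsilon_0bs)\big)$.
   - Accept if $\hat a\le1/2$ and, in addition, $\hat a\ge1/10$ or $W=1$.

   Keep the accepted $W$ and $\lambda$. The hubs are $H=\{x_1,\dots,x_{b-1}\}$.
2. *Expansion.* For $j=1,\dots,J$, let $B_j\leftarrow\texttt{QueryOracle}(\Phi(B_1,\dots,B_{j-1},\cdot),Kh\lambda)$.
3. *Lottery.* Draw $j$ uniformly from $\{0,\dots,J-1\}$. Make $K$ independent draws. Each yields $B_i$ with probability $\gamma(1-\gamma)^{j-i}$ for $1\le i\le j$, and $\emptyset$ with the remaining probability. Output the union $\mathcal M$ of $H$ and the drawn sets.

### B. Theoretical Guarantee

**Theorem 1:** Suppose Assumption 1 holds. Let $0<\eta\le1/10$, $0<\varepsilon\le1$ and $0<\delta\le1/U$. Algorithm 1 is $(\varepsilon,\delta)$-private, outputs at most $m$ available users, and runs in expected time polynomial in $U$, $h$, $1/\eta$, $1/\varepsilon$ and $\log(1/\delta)$. For every network and every $R\subseteq\mathcal T$,
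$$\mathbb E\,|R\cup\mathcal A(\mathcal M)|\ \ge\ \Big(1-\frac1e-4\eta\Big)\,\mathrm{OPT}_s(R),\qquad s=O\Big(\frac{h\ln U\,\ln(1/\delta)}{\eta^{11}\,\varepsilon}\Big).$$

**Remark:** The guarantee is purely multiplicative and assumes nothing about degrees. The set $R$ may depend on the network, but not on the coins of the algorithm. As is customary, we count evaluating an exponential and sampling a noise variable as single operations. We have not optimized the power of $\eta$.

The approximation guarantee follows from three lemmas.

**Lemma 1:** On every network, a calibration trial is accepted with probability at least $1/(2I)$. With probability at least $1-\eta$, the accepted trial satisfies both of the following:

(a) $g_\lambda(H)\le W$, and $g_\lambda(H\cup\{x\})-g_\lambda(H)\le s\lambda$ for every $x\in\mathcal U'$;

(b) $W=1$ or $g_\lambda(\{x_1,\dots,x_b\})\ge0.09\,W$.

**Lemma 2:** Suppose (a) holds. Let $R\subseteq\mathcal T$ and $R'=R\cup\mathcal A(H)$. There are a set $O\subseteq\mathcal U'$ with $|O|\le m$ and a vector $z\in\mathcal Z(O)$ that vanishes on $R'$, such that
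$$|R'|+\|z\|_1\ge\mathrm{OPT}_s(R).$$

**Remark:** Definition 2 tests each follower separately, whereas in a flow all followers compete for the same capacities. Lemma 2 shows that this competition costs nothing once the hubs are chosen.

**Lemma 3:** Fix a calibration outcome that satisfies (a). Let $R'\subseteq\mathcal T$, let $O\subseteq\mathcal U'$ with $|O|\le m$, and let $z\in\mathcal Z(O)$ vanish on $R'$. Over the remaining coins,
$$\mathbb E\,|R'\cup\mathcal A(\mathcal M)|\ge(1-1/e)(1-3\eta)\big(|R'|+\|z\|_1\big)-\eta W/30 .$$

## IV. Query Oracle Design

### A. Key Idea of Query Oracle Design

The oracle makes $b$ choices, and we need its privacy cost to be independent of $b$. Gupta *et al.* [3] achieve this when the objective is a sum of one monotone term per record, so that adding a record only raises marginal gains. Links do not behave this way. A new link raises the gains of users who can use it, and lowers the gains of users who compete for the same audience. We use a weaker property.

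*Definition 5 (stability):* A family of set functions $\phi_{\mathcal G}$ is *$\sigma$-stable* if, for all neighbors $\mathcal G,\mathcal G'$, there is a set function $\phi^\circ$ such that both $\phi^\circ-\phi_{\mathcal G}$ and $\phi^\circ-\phi_{\mathcal G'}$ are nondecreasing and take values in $[0,\sigma]$.

**Remark:** Stability implies $|\phi_{\mathcal G}-\phi_{\mathcal G'}|\le\sigma$. The function $\phi^\circ$ is used only in the analysis.

### B. Stability via Minimum Cuts

**Lemma 4:** Fix $\lambda$ and $B_1,\dots,B_{j-1}$. The functions $g_\lambda$ and $\Phi(B_1,\dots,B_{j-1},\cdot)$ are monotone, submodular and computable in polynomial time. The first is $h\lambda$-stable and the second is $Kh\lambda$-stable.

**Remark:** We obtain $\phi^\circ$ by redirecting the arcs of the deleted item straight into the sink.

### C. Private Block Selection

**Algorithm 2: $\texttt{QueryOracle}(\phi,\sigma)$.** Start with $S=\emptyset$. Repeat $b$ times: pick $x\in\mathcal U'$ with probability proportional to $\exp\big(\varepsilon_0\,\phi(S\cup\{x\})/\sigma\big)$, and add it to $S$. Return the sequence of picks.

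**Theorem 2:** Algorithm 2 satisfies Definition 4. If $\phi_{\mathcal G}$ is $\sigma$-stable, then Algorithm 2 is $(\varepsilon_1,\delta_1)$-private, for every $b$.

## V. Performance Limits

Say that an algorithm has *ratio $\alpha$ at level $s$* if $\mathbb E|\mathcal A(\mathcal M)|\ge\alpha\,\mathrm{OPT}_s(\emptyset)$ on every unweighted network with $\rho=h$, $\mathcal T=\mathcal U$ and $\mathcal Q=\emptyset$.

### A. The Impact of Anonymity Guarantee

**Theorem 3:** Let $h\ge2$, $m\le U^{1/10}$, $U^{-1/10}\le\varepsilon\le1$ and $\delta\le1/U$. At any level $s<\lfloor\ln U/(10\varepsilon)\rfloor$, every $(\varepsilon,\delta)$-private algorithm has ratio $O(U^{-3/10})$.

**Remark:** The case $s=0$ shows that the true optimum cannot be approximated privately, whatever the running time. The ratio in Theorem 1 is also the best possible in polynomial time. Take a one-hop coverage instance and replace each element by polynomially many copies, so that the loss $ms$ is negligible. A constant ratio above $1-1/e$ would then give $\mathrm{NP}=\mathrm{RP}$, by Feige's theorem [7].

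### B. The Impact of the Deadline

**Theorem 4:** Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a constant $c>0$ such that the following holds for infinitely many $h$, and for all fixed $m\ge1$ and $\alpha>0$. No algorithm with expected running time polynomial in $U$ and $1/\varepsilon$ is, for all $U$ and $0<\varepsilon\le1$, both $(\varepsilon,1/U)$-private and of ratio $\alpha$ at level $\lfloor c\,h\ln U/\varepsilon\rfloor$.

**Remark:** (1) For fixed $\eta$, Theorems 1 and 4 differ by the factor $\ln(1/\delta)$. The proof of Theorem 4 lets $\varepsilon$ be polynomially small, and we make no such claim for constant $\varepsilon$.

(2) At least for $m=1$, the factor $h$ is purely computational. Let $\kappa_x(q)$ be the least number of deletions that brings the audience of $x$ below $q$, capped at $s$. It has sensitivity one. Run the sparse vector technique [8] on $\max_x\kappa_x(q)$ for $q=U,\dots,1$ with threshold $s/2$. Then run the exponential mechanism with score $\kappa_x(q)$. For a suitable $s=O(\ln(U/\eta)/\varepsilon)$, with probability $1-\eta$ this stops at some $q\ge\mathrm{OPT}_s(\emptyset)$ and returns an $x$ with $\kappa_x(q)\ge1$. So an exponential-time algorithm has ratio $1-\eta$ at a level independent of $h$.

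## VI. Application of Our Framework

### A. Application to a Single Requester

In [1], the requester knows her own visible set and her own followers. Let her submit $\mathcal T=\mathcal U\setminus\mathcal V_{\mathcal G}(r,\tau)$, and remove herself and her followers from $\mathcal U'$. Then $|\mathcal A(\mathcal M)|$ is exactly the objective of [1].

**Corollary 1:** Under the conditions of Theorem 1, her expected visibility improvement is at least $(1-1/e-4\eta)\,\mathrm{OPT}_s(\emptyset)$.

Privacy here holds for each fixed value of the submitted sets. It limits what she learns beyond her own local information.

### B. Application to All Requesters

Run Algorithm 1 once with $\mathcal T=\mathcal U$, and publish $\mathcal M$. Any requester $r$ may then buy the followers in $\mathcal M$. If $\mathcal M$ contains $r$, or a user who already follows $r$ with weight at least $\bar w$, that user is skipped without loss. An existing weaker link is raised to weight $\bar w$, a case that does not arise in unweighted networks.

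**Corollary 2:** Under the conditions of Theorem 1, the whole service is $(\varepsilon,\delta)$-private, however many requesters use it. Every requester $r$ obtains expected total visibility at least $(1-1/e-4\eta)\,\mathrm{OPT}_s(\mathcal V_{\mathcal G}(r,\tau))$.

**Remark:** A common output cannot give such a guarantee for the improvement. Take $n$ available users with large disjoint audiences of equal size, and for each of them a requester who lacks only that audience. Some requester receives her missing follower with probability at most $m/n$.

### C. Application to Arbitrary Distances

Fix a hop bound $k$, and round every distance up to a multiple of $\eta\rho/k$. In these units, Assumption 1 holds with $h=\lfloor k/\eta\rfloor$. Rounding preserves neighbors and only shrinks audiences. Every path with at most $k$ links and length at most $(1-\eta)\rho$ still has length at most $\rho$. Hence Theorem 1 holds for arbitrary distances with this $h$, provided that the robust optimum counts only such paths.

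## VII. Related Work

**Application perspective.** The problem is due to Zheng, Xie and Lui [1]. Cohen *et al.* [9] maximize distance-based influence without privacy. Private coverage and submodular maximization were initiated by Gupta *et al.* [3] and developed in [4]–[6]. Those results assume a bounded contribution per record, and their additive errors become vacuous when one link can affect a constant fraction of all users. Liu, Rahimian and Yu [10] study private seeding where the protected data are samples of cascades. We know of no earlier algorithm for multi-hop coverage that protects the underlying links and competes with a deletion-robust optimum.

**Methodology perspective.** Measuring accuracy against the data after a few deletions follows the shifted inverse mechanism of Fang, Dong and Yi [11]. That mechanism releases a single number and is inefficient in general. Bounding the sensitivity of graph statistics by flows is due to Kasiviswanathan *et al.* [12]. The martingale step in Theorem 2 is that of [3], and the cut exchange in Lemma 4 is an instance of the lattice arguments of Topkis [13]. Conditioning on an accepted trial follows Liu and Talwar [14].

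Random solutions that remain good after an unknown set is added were introduced, without privacy, by Dütting *et al.* [15]. We claim no novelty for their existence. The potential $\sum_v(1-e^{-y_v})$ appears in Dughmi, Roughgarden and Yan [16], and our expansion is a Frank–Wolfe iteration on it. Theorem 4 combines Lee's hardness theorem [17] with a halving argument in the style of Ko [18].

The new ingredients are the use of stability for privacy, the routing statement of Lemma 2, the block construction that keeps the potential stable, and the reduction in Theorem 4.

## VIII. Conclusion

Under Assumption 1, a trusted server can privately approximate the deletion-robust visibility optimum with ratio arbitrarily close to $1-1/e$. The robustness required of each follower does not depend on the quota. For total visibility, it does not depend on the number of requesters either. The algorithm is polynomial but far from linear time, and we have not evaluated it experimentally. It remains open whether the factor $\ln(1/\delta)$ can be removed, and whether the slack for real-valued distances is needed.

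## Appendix: Technical Proofs

We use the Laplace mechanism, adaptive composition and group privacy in their standard forms [8].

### A. Proof of Lemma 4

Consider any flow network with a fixed source set $X_0$ and further selectable sources. A *cut* is a vertex set $X$ that omits the sink. Its capacity $c(X)$ is the total capacity of the arcs leaving it, and $c$ is submodular. The maximum flow from $X_0\cup S$ is
$$\phi(S)=\min\{c(X):X\supseteq X_0\cup S\}.$$
This function is monotone. Taking the union and the intersection of two optimal cuts shows that it is submodular.

Let $E_0$ be a set of arcs of total capacity at most $\sigma$. Let $c',\phi'$ refer to the network without $E_0$. Let $c^\circ,\phi^\circ$ refer to the network in which the head of each arc of $E_0$ is replaced by the sink. Then
$$c^\circ(X)-c(X)=\sum_{(u,v)\in E_0}\mathrm{cap}(u,v)\mathbf 1[u,v\in X],\qquad c^\circ(X)-c'(X)=\sum_{(u,v)\in E_0}\mathrm{cap}(u,v)\mathbf 1[u\in X].$$
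Both differences are nondecreasing in $X$ and lie in $[0,\sigma]$. Hence $\phi^\circ-\phi$ and $\phi^\circ-\phi'$ lie in $[0,\sigma]$.

To see that they are nondecreasing, let $S\subseteq S'$. Let $X$ attain $\phi(S)$, let $Y$ attain $\phi^\circ(S')$, and put $d=c^\circ-c$. Then
$$\begin{aligned}\phi^\circ(S)+\phi(S')&\le c(X\cap Y)+d(X\cap Y)+c(X\cup Y)\\&\le c(X)+c(Y)+d(Y)=\phi(S)+\phi^\circ(S').\end{aligned}$$
So $\phi^\circ-\phi$ is nondecreasing. The same argument applies to $c'$ and $\phi'$.

Deleting an item destroys exactly those source–sink paths that use an arc it owns. These arcs have total capacity at most $h\lambda$. This proves the claims for $g_\lambda$.

For $\Phi$, take $j$ disjoint copies of the network, and multiply the capacities in copy $i$ by $K\gamma(1-\gamma)^{j-i}$. Use the sources of $B_i$ in copy $i$. For each $v\in\mathcal T$, redirect its $j$ sink arcs into a common vertex $v^*$, and join $v^*$ to the sink by an arc of capacity $t$. The maximum flow is
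$$\phi_t=\max_y\sum_v\min\{y_v,t\},$$
where $y$ ranges over the vectors in (2). The arcs owned by one item have total capacity at most $Kh\lambda$. So, as a function of $B_j$, each $\phi_t$ is monotone, submodular and $Kh\lambda$-stable.

We use a classical fact [19], [20]. In a network with several terminals, the lexicographically optimal flow has an inflow vector $y$ that maximizes $\sum_v\min\{y_v,t\}$ for all $t\ge0$ simultaneously, and it is computable in polynomial time. Apply this to the terminals $v^*$. Since $1-e^{-y}=\int_0^\infty e^{-t}\min\{y,t\}\,dt$, that vector attains (2), and
$$\Phi=\int_0^\infty e^{-t}\phi_t\,dt .$$
Monotonicity, submodularity and stability are preserved by this averaging. ∎

### B. Proof of Theorem 2

*Accuracy.* For a distribution proportional to $e^{u(x)}$, the mean of $u$ equals $\ln\sum_xe^{u(x)}$ minus the entropy. This is at least $\max u-\ln U$. Also, a user with shortfall above $t$ has probability at most $e^{-\varepsilon_0t/\sigma}$. These two facts give Definition 4.

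*Privacy.* Fix neighbors $\mathcal G,\mathcal G'$ and the function $\phi^\circ$. Let $p,p',p^\circ$ be the laws of the output sequence under $\phi_{\mathcal G},\phi_{\mathcal G'},\phi^\circ$. Given a sequence $x_1,\dots,x_b$, let $p_i,p_i',p_i^\circ$ be the corresponding laws of step $i$. Let $d_i(x)$ and $d_i'(x)$ be the marginal gains of $x$ over $\{x_1,\dots,x_{i-1}\}$ for $(\phi^\circ-\phi_{\mathcal G})/\sigma$ and $(\phi^\circ-\phi_{\mathcal G'})/\sigma$, respectively. By stability they lie in $[0,1]$, and
$$\sum_id_i(x_i)\le1,\qquad\sum_id_i'(x_i)\le1 .$$

We have $p_i^\circ(x)=p_i'(x)e^{\varepsilon_0d_i'(x)}/\mathbb E_{p_i'}[e^{\varepsilon_0d_i'}]$, and the denominator is at least $1$. Therefore $p^\circ\le e^{\varepsilon_0}p'$ on every sequence.

Put $a_i=\mathbb E_{p_i}[d_i]$. By convexity and $\varepsilon_0\le1$,
$$\frac{p_i(x)}{p_i^\circ(x)}\le\mathbb E_{p_i}[e^{\varepsilon_0d_i}]\le e^{(e-1)\varepsilon_0a_i},\qquad\mathbb E_{p_i}[e^{-d_i}]\le e^{-(1-1/e)a_i}.$$
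The second inequality shows that $\exp\big(\sum_i[(1-1/e)a_i-d_i(x_i)]\big)$ has mean at most $1$ under $p$. By Markov's inequality, $(1-1/e)\sum_ia_i\le\ln(e/\delta_1)$ outside a set of $p$-probability $\delta_1$. Outside that set,
$$p\le e^{e\varepsilon_0\ln(e/\delta_1)}p^\circ\le e^{4\varepsilon_0\ln(e/\delta_1)}p'=e^{\varepsilon_1}p'.$$
The argument is symmetric in $\mathcal G$ and $\mathcal G'$. ∎

### C. Proof of Lemma 1

Call a trial *good* if every oracle step has shortfall at most $s\lambda/100$ and the Laplace noise has absolute value at most $1/100$. For each $W$, Definition 4 and (1) bound the probability of a bad trial by
$$(bU+1)\,e^{-\varepsilon_0s/(100h)}\le2U^{2-200/\eta^5}\le\frac{\eta}{2I}.$$

Let $a(W)=\max_{|S|\le b}g_{W/(bs)}(S)/W$. In a good trial, the usual greedy analysis gives
$$(1-1/e)\,a(W)-0.02\le\hat a\le a(W)+0.01 .$$
Since $g_\lambda$ is nondecreasing in $\lambda$, we have $a(W/2)\le2a(W)$. Also $a(2^{I-1})\le1/4$. Let $W^*$ be the smallest scale with $a(W^*)\le0.4$. Then $W^*=1$ or $a(W^*)>0.2$, so every good trial at $W^*$ is accepted. Hence a trial is accepted with probability at least $1/(2I)$, and the accepted trial is bad with probability at most $\eta$.

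Consider a good accepted trial, and put $H^+=\{x_1,\dots,x_b\}$. The acceptance rule gives (b), and also $g_\lambda(H^+)\le0.51W$. By submodularity, the marginal gain of any $x$ over $H$ is at most its marginal gain at each of the $b$ steps. That in turn is at most the gain made in the step plus $s\lambda/100$. Averaging over the steps bounds it by $0.51W/b+s\lambda/100\le s\lambda$. This gives (a). ∎

### D. Proof of Lemma 2

Let $O$ attain $\mathrm{OPT}_s(R)$. Remove the sink arcs of $R'$, and let $g'$ and $c$ denote maximum flows and cut capacities in the resulting network.

Fix $x\in O$, and decompose a flow that attains $g'(\{x\})$ into paths. Apart from the sink, no vertex on these paths is reachable from the sources of $H$, because the path would otherwise end at a user in $\mathcal A(H)\subseteq R'$. So the paths can be added to a maximum flow from $H$ without exceeding any capacity. By (a),
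$$g'(\{x\})\le g_\lambda(H\cup\{x\})-g_\lambda(H)\le s\lambda .$$

Let $X$ be a minimum cut for $O$, and let $X_x$ be a minimum cut for $\{x\}$. Since $X\cup X_x$ is also a cut for $O$,
$$c(X\cap X_x)\le c(X_x)+c(X)-c(X\cup X_x)\le c(X_x)\le\min\{s\lambda,U\}.$$
Thus no wide arc leaves $X\cap X_x$, and at most $s$ owned arcs leave it. Let $F_x$ be the set of their owners.

Take $v\in\mathcal A_{\mathcal G-F_x}(x)\setminus R'$. Some path from the source of $x$ to $\bar v$ uses no arc owned by $F_x$, so it stays inside $X\cap X_x$. Hence $\bar v\in X$, and the sink arc of $v$ contributes $1$ to $c(X)$. It follows that
$$g'(O)=c(X)\ge\Big|\bigcup_{x\in O}\mathcal A_{\mathcal G-F_x}(x)\setminus R'\Big|\ge\mathrm{OPT}_s(R)-|R'| .$$
Let $z$ be the vector of a flow that attains $g'(O)$. ∎

### E. Proof of Lemma 3

Put $\beta=1-(1-1/m)^b$. Since $b-1<\eta m$,
$$(1-\eta/2)\frac bm\le\beta\le\frac bm,\qquad(1-2\eta)m\le Kb\le m .$$
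Hence $1-3\eta\le K\beta\le1$ and $K\le1/\eta$.

Let $\Phi_j=\Phi(B_1,\dots,B_j)$, attained by the vector $y^j$, with $\Phi_0=0$ and $y^0=0$. By (a) and submodularity, $g_\lambda(S)\le W+|S|W/b$ for every $S$. Therefore
$$\Phi_j\le\|y^j\|_1\le2KW\le2W/\eta,\qquad\|z\|_1\le2W/\eta.\tag{3}$$

*One round.* Condition on $B_1,\dots,B_{j-1}$. Write $y=y^{j-1}$ and $\phi=\Phi(B_1,\dots,B_{j-1},\cdot)$. At any set $S$, some user has marginal gain at least $(\phi(O)-\phi(S))/m$. Applying Definition 4 in each of the $b$ steps gives
$$\mathbb E[\Phi_j]\ge(1-\beta)\phi(\emptyset)+\beta\phi(O)-\frac{bKh\lambda\ln U}{\varepsilon_0}.$$
By (1), the last term is at most $\gamma\eta W/100$.

The vector $(1-\gamma)y$ is feasible for $\phi(\emptyset)$, and $(1-\gamma)y+\gamma Kz$ is feasible for $\phi(O)$. For $t\ge0$ and $t+d\ge0$, Taylor's theorem gives
$$1-e^{-(t+d)}\ge1-e^{-t}+e^{-t}d-d^2/2 .$$
Apply this to both vectors. Since $y_v\le K$, $z_v\le1$ and $K\beta\le1$, the quadratic terms total at most
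$$\frac{\gamma^2}{2}\sum_v\big(y_v^2+\beta K^2z_v^2\big)\le\frac{\gamma^2K}{2}\big(\|y\|_1+\|z\|_1\big)\le\frac{2\gamma^2W}{\eta^2}=\frac{\gamma\eta W}{100}.$$
Define $\Gamma(y)=\sum_ve^{-y_v}(K\beta z_v-y_v)$. We have shown that
$$\mathbb E[\Phi_j]\ge\Phi_{j-1}+\gamma\,\Gamma(y^{j-1})-\gamma\eta W/50 .$$

*All rounds.* Take expectations, sum over $j$, and use (3):
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\,\Gamma(y^j)\le\frac{2W}{\eta\gamma J}+\frac{\eta W}{50}\le\frac{\eta W}{30}.\tag{4}$$

*The lottery.* Condition on the blocks and on the drawn index $j$, and write $y=y^j$. Vectors in $\mathcal Z(B_i)$ are at most $1$ and vanish outside $\mathcal A(B_i)$. So one draw reaches $v$ with probability at least $y_v/K$, and the $K$ draws reach $v$ with probability at least $1-e^{-y_v}$.

For $t\ge0$ and $u\in[0,1]$, we have
$$1-e^{-t}\ge(1-1/e)u-e^{-t}(u-t).$$
Indeed, the inequality is linear in $u$. At $u=0$ it says $1-e^{-t}\ge te^{-t}$, and at $u=1$ it says $te^{-t}\le1/e$. Use it with $t=y_v$ and $u=K\beta z_v$ for each $v\notin R'$. For $v\in R'$ we have $z_v=0$, and we use $1\ge(1-1/e)+y_ve^{-y_v}$. Summing over $v$,
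$$\mathbb E\,|R'\cup\mathcal A(\mathcal M)|\ge(1-1/e)\big(|R'|+K\beta\|z\|_1\big)-\Gamma(y).$$
Average over $j$ and the blocks, and apply (4). ∎

### F. Proof of Theorem 1

The output has at most $b-1+Kb\le m$ users. The running time follows from Lemmas 1 and 4. Since $\delta\le1/U$, we have $\ln(e/\delta_1)=O(\eta^{-1}\ln(1/\delta))$, and (1) gives the stated bound on $s$.

*Privacy.* By Lemma 4, $g_\lambda(S)/W$ has sensitivity $h/(bs)$ for each fixed $S$. Together with Theorem 2, this makes one trial $(2\varepsilon_1,\delta_1)$-private. Let $p,p'$ be the laws of a trial on two neighbors, let $A$ be the acceptance event, and let $E\subseteq A$. Using $p'(A)\le e^{2\varepsilon_1}p(A)+\delta_1$ and $p(A)\ge1/(2I)$,
$$p(E\mid A)\le\frac{e^{2\varepsilon_1}p'(E\mid A)\,p'(A)+\delta_1}{p(A)}\le e^{4\varepsilon_1}p'(E\mid A)+2I(1+e^{2\varepsilon_1})\delta_1 .$$
So the accepted trial is $(4\varepsilon_1,8I\delta_1)$-private. Given the earlier outputs, each of the $J$ expansion calls is $(\varepsilon_1,\delta_1)$-private, by Lemma 4 and Theorem 2. The lottery does not read the network. Composition gives $(J+4)\varepsilon_1=\varepsilon$ and $(J+8I)\delta_1\le\delta$.

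*Approximation.* Fix a calibration outcome that satisfies (a) and (b). Let $V$ be the conditional expectation of $|R\cup\mathcal A(\mathcal M)|$, and let $\mathrm{OPT}=\mathrm{OPT}_s(R)$. We claim that $V\ge(1-1/e-3\eta)\mathrm{OPT}$. We may assume $V<\mathrm{OPT}$, so that $\mathrm{OPT}\ge1$.

Since $H\subseteq\mathcal M$, Lemmas 2 and 3 give
$$V\ge(1-1/e)(1-3\eta)\mathrm{OPT}-\eta W/30.\tag{5}$$
It therefore suffices to show that $W/30\le\mathrm{OPT}$. This is clear if $W=1$. Otherwise, apply Lemma 3 with $R'=\emptyset$, $O=\{x_1,\dots,x_b\}$ and a maximum flow from $O$. By (b),
$$\mathrm{OPT}>V\ge0.63\cdot0.7\cdot0.09\,W-W/300\ge W/30 .$$
The claim follows from (5). Finally, (a) and (b) hold with probability at least $1-\eta$. ∎

### G. Proof of Theorem 3

We start with an observation that is also used for Theorem 4. A *gadget* is a network with one available user and a marked set of at most $k$ links. Draw $L$ gadgets independently from any distribution, and place them on fixed disjoint sets of users. Let their available users be $x_1,\dots,x_L$. Choose $i\in\{1,\dots,L\}$ uniformly, and delete the marked links in every gadget except the $i$-th. Then any $(\varepsilon,\delta)$-private algorithm satisfies
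$$\Pr[x_i\in\mathcal M]\le e^{\varepsilon k}(m/L+k\delta).\tag{6}$$
Indeed, if the marked links of gadget $i$ are deleted too, the network is independent of $i$, and the probability is at most $m/L$. Group privacy then gives (6).

Now take $k=\lfloor\ln U/(10\varepsilon)\rfloor$ and $L=N=\lfloor\sqrt U/2\rfloor$, with $U$ large. In the gadget, $k$ relays follow the available user through the marked links, and each of $N$ further users follows all the relays. Pad the network with isolated users.

Any $s<k$ deletions leave some relay attached to $x_i$, so $\mathrm{OPT}_s(\emptyset)\ge N-s$. By (6), the algorithm selects $x_i$ with probability $O(U^{-3/10})$. Every other available user reaches only himself. Hence, for some $i$, the expected audience is at most $O(U^{-3/10})(N+k)+m=O(U^{-3/10})N$. ∎

### H. Proof of Theorem 4

We use Lee's hardness theorem for directed length-bounded cut [17], in its gap form. Under the Unique Games Conjecture, there is $c_0>0$ such that the following problem is NP-hard for infinitely many constants $\ell$. The input is a directed graph $\mathcal H$ with unit lengths, two vertices $a,a'$, and an integer $k\ge1$. The task is to distinguish two cases:

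- *fragile:* some set of at most $k$ edges meets every path from $a$ to $a'$ of length at most $\ell$;
- *robust:* no set of at most $c_0\ell k$ edges does so.

Put $h=\ell+1$ and $c=c_0/24$, and suppose that the algorithm exists. We construct polynomial-size circuits for Lee's problem. Fix a large number $n$ of vertices, the labels of $a$ and $a'$, and $k\le n^2$. If $k<\ln n$, branching on the edges of a short path decides the instance in time $\ell^k\mathrm{poly}(n)$. So assume $k\ge\ln n$.

Set $L=N=n^5$, $U=L(N+n)$ and $\varepsilon=\lfloor\ln n\rfloor/k$. Then $s=\lfloor ch\ln U/\varepsilon\rfloor\le12chk\le c_0\ell k$. Turn $\mathcal H$ into a gadget by making $a'$ available and adding $N$ users who follow $a$. For each fragile instance, fix a witnessing cut as its marked set. Once that set is deleted, the audience of $a'$ has at most $n$ users.

Let $\mathcal D$ be a nonempty set of fragile instances. Define the following test on an input $\mathcal H$. Place its gadget, intact, at a uniformly random position $i$. Fill the other $L-1$ positions with independent uniform samples from $\mathcal D$, with their marked links deleted. Run the algorithm, and accept if it selects $x_i$. Reject if it runs for more than $16/\alpha$ times its expected time bound.

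If $\mathcal H$ is robust, then $\mathrm{OPT}_s(\emptyset)\ge N-s$, while the output reaches at most $N\cdot\mathbf 1[x_i\in\mathcal M]+mn$ users. So the test accepts with probability at least
$$\frac{\alpha(N-s)-mn}{N}-\frac{\alpha}{16}\ge\frac{3\alpha}{4}.$$
If $\mathcal H$ is uniform in $\mathcal D$, then (6) bounds the acceptance probability by $n(m/L+n^2/U)=o(1)$. So at least half of the instances in $\mathcal D$ are accepted with probability at most $\alpha/4$.

Repeat the test $O(n^2/\alpha^2)$ times, and compare the acceptance rate with $\alpha/2$. There are at most $2^{n^2}$ inputs. By Hoeffding's inequality and a union bound, the samples and coins can be fixed so that the resulting polynomial-size circuit accepts every robust instance and rejects at least half of $\mathcal D$.

Start with $\mathcal D$ equal to the set of all fragile instances, and repeat the construction on those not yet rejected. After at most $n^2+1$ rounds none remain. The conjunction of these circuits separates robust from fragile instances, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
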